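# OPTIMAL RATE EXPONENTS FOR VARIATIONAL INEQUALITIES OVER ARBITRARY BOUNDED CONVEX SETS IN REAL HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every bounded closed convex set $C$ in a real Hilbert space, we find the best exponent in the rate at which deterministic methods can solve variational inequalities over $C$, counting only evaluations of the mapping. Let $q\in[0,2]$ be the growth index of the sequential fat-shattering dimension of $C$. For $\nu$-Hölder mappings, $0<\nu\le1$, the exponent is $\nu/q$ for the residual of *pseudomonotone* problems and $(1+\nu)/q$ for the gap of *monotone* problems. The classical extragradient rates correspond to $q=2$. One algorithm attains both exponents without any information on the continuity of the mapping. When the fat-shattering dimension is comparable to a power, our bounds match up to logarithms for every modulus of continuity. On high-dimensional $\ell_p$ balls, $1\le p\le2$, the gap bounds match up to absolute constants.

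2020 *Mathematics Subject Classification.* 47J20, 47H05, 65K15, 90C60.

*Key words and phrases.* Variational inequality, pseudomonotone mapping, uniformly continuous mapping, extragradient method, oracle complexity.

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is closed and convex. Given $A:H\to H$, the *variational inequality problem* **(VI)** asks for $x^*\in C$ with

$$\langle Ax^*,z-x^*\rangle\ge0\quad\forall z\in C.\tag{1.1}$$

We write $VI(C,A)$ for the set of solutions. The accuracy of a point $x\in C$ is measured by

$$\operatorname{res}(x)=\operatorname{dist}(0,Ax+N_C(x))\qquad\text{or}\qquad \operatorname{gap}(x)=\sup_{z\in C}\langle Az,x-z\rangle,$$

where $N_C$ is the normal cone.

The basic tool for (1.1) is Korpelevich's extragradient method [10]:

$$y_n=P_C(x_n-\lambda Ax_n),\qquad x_{n+1}=P_C(x_n-\lambda Ay_n).\tag{1.2}$$

Censor et al. [3] showed that a half-space can take the place of $C$ in the second step. Thong et al. [23] added inertia, viscosity and adaptive step sizes. They obtained strong convergence on a general set $C$ for pseudomonotone mappings that are only uniformly continuous on bounded sets, under a weak lower semicontinuity condition on $\|A\cdot\|$. Their aim was speed without knowledge of the continuity of $A$, but their theorems give no rate.

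Rates are known for $\nu$-Hölder mappings. After $N$ evaluations, Nemirovski [15] obtains a gap $O(N^{-(1+\nu)/2})$ for monotone $A$, and Stonyakin et al. [22] do so without knowing $\nu$. Dang and Lan [4] obtain a residual $O(N^{-\nu/2})$ for a class containing the pseudomonotone mappings. For $\nu=1$, the gap bound cannot be improved uniformly over all feasible sets [15, 18].

These bounds see $C$ only through its diameter, and for a given set they can be far from the truth. Loginov et al. [13] recently showed that for monotone mappings that are Lipschitz in the Euclidean norm, the optimal gap over the $\ell_1$ ball is of order $N^{-2}$, up to a logarithmic factor which they left open. For convex minimization, the effect of such a mismatch between set and norm was raised by Guzmán [8], and lower bounds through the non-sequential fat-shattering dimension appear in [21]. This leads to the following problem.

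**Question:** *What is the best possible rate over a given feasible set, and can it be attained without any information on the continuity of $A$?*

We answer this at the level of exponents, for every bounded $C$ and for deterministic methods. Let $\operatorname{fat}_\delta(C)$ be the sequential fat-shattering dimension of Rakhlin et al. [20], recalled in Definition 2.2, and put

$$q(C)=\limsup_{\delta\to0}\frac{\log\operatorname{fat}_\delta(C)}{\log(1/\delta)}\in[0,2].\tag{1.3}$$

For $\nu$-Hölder mappings, the optimal exponent is $\nu/q(C)$ for the pseudomonotone residual and $(1+\nu)/q(C)$ for the monotone gap (Theorem 3.12). No symmetry, compactness or smoothness of $C$ is assumed. We also remove the logarithmic factor left open in [13].

Our algorithm replaces the second step of (1.2) by a new kind of center of a convex set: the starting point of a nearly longest martingale of a certain type. It needs no notion of volume, so it makes sense in infinite dimensions. We count only evaluations of $A$ and do not claim that this center can be computed efficiently.

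Sect. 2 collects definitions and tools. Sect. 3 analyzes the algorithm and proves the lower bounds. Sect. 4 computes the rates for several feasible sets.

## 2. Preliminaries

The letter $c$ denotes positive absolute constants, and $c_q$ denotes constants depending only on $q$. We write $u\otimes u$ for the operator $z\mapsto\langle u,z\rangle u$. The support function and the gauge of a convex set $K$ are $\sigma_K$ and $\|\cdot\|_K$. The letter $\xi$ denotes a standard Gaussian vector in the finite-dimensional space at hand.

A *modulus* is a continuous, concave, nondecreasing function $\omega\not\equiv0$ on $[0,\infty)$ with $\omega(0)=0$. It satisfies

$$\omega(r)\min\{t/r,1\}\le\omega(t)\quad\forall r,t>0.\tag{2.1}$$

**Definition 2.1.** On a given set, the mapping $A$

1. is *$\omega$-continuous* if $\|Ax-Ay\|\le\omega(\|x-y\|)$ for all $x,y$;
2. is *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y$;
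3. is *pseudomonotone* if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$.

A uniformly continuous mapping on a convex set is $\omega$-continuous for some modulus. Let $\mathcal M_\omega$ be the class of monotone $\omega$-continuous mappings on $H$. Let $\mathcal P_\omega$ be the class of pseudomonotone $\omega$-continuous mappings on $H$ with $VI(C,A)\neq\emptyset$.

A *method with $N$ evaluations* knows $C$ and $\omega$. It chooses $x_1,\dots,x_N\in H$ and an output $x_{N+1}\in C$, each as an arbitrary function of the values of $A$ at the earlier points. Taking infima over these methods, set

$$G_N(C,\omega)=\inf\sup_{A\in\mathcal M_\omega}\operatorname{gap}(x_{N+1}),\qquad R_N(C,\omega)=\inf\sup_{A\in\mathcal P_\omega}\operatorname{res}(x_{N+1}).$$

All trees below are finite and rooted, and each internal node $v$ has two children $v^-$ and $v^+$.

**Definition 2.2** ([20]). A *$\delta$-shattered tree* in a bounded set $Y\subset H$ is a complete binary tree whose leaves carry points $z_\ell\in Y$, and whose internal nodes carry unit vectors $g_v$ and numbers $s_v$, such that

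$$\pm(\langle g_v,z_\ell\rangle-s_v)\ge\delta\quad\text{for every leaf }\ell\text{ below }v^\pm.$$

The largest depth of such a tree is $\operatorname{fat}_\delta(Y)$, with $\operatorname{fat}_\delta(\emptyset)=-1$.

Along a uniformly random path, the conditional mean of the leaf point moves by at least $\delta$ at every step. Since martingale increments are orthogonal,

$$\operatorname{fat}_\delta(Y)\le(\operatorname{diam}Y/\delta)^2.\tag{2.2}$$

**Lemma 2.3** ([2]). *If $X_0,\dots,X_n$ is a real martingale and $S^2=\sum_i(X_i-X_{i-1})^2$, then $\mathbb P(S>u)\le3\,\mathbb E|X_n|/u$ for all $u>0$.*

**Lemma 2.4** ([6], [19, Chapters 2 and 3]). *For every origin-symmetric convex body $K$ in an $m$-dimensional Euclidean space, there is a positive definite operator $T$ with $\mathbb E\|\xi\|_{TK}=1$ and $\mathbb E\sigma_{TK}(\xi)\le c\,m\log(1+m)$.*

The next lemma is a discrete form of a comparison principle of Hajek [9].

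**Lemma 2.5.** *Let $\epsilon_1,\dots,\epsilon_n$ be independent fair signs. Let $m_i$ be vectors in a finite-dimensional space, depending only on $\epsilon_1,\dots,\epsilon_{i-1}$, with $Q=\sum m_i\otimes m_i\preceq I$. Then $\mathbb Ef(\sum\epsilon_im_i)\le\sqrt{\pi/2}\,\mathbb Ef(\xi)$ for every sublinear $f$.*

*Proof.* Realize the $\epsilon_i$ as the signs of independent standard Gaussians $\gamma_i$. With $\xi$ independent of them, put $X=\sum\gamma_im_i+(I-Q)^{1/2}\xi$. Successive conditioning gives

$$\mathbb Ee^{\langle u,X\rangle}=e^{\|u\|^2/2}\,\mathbb E\prod_ie^{\gamma_i\langle u,m_i\rangle-\langle u,m_i\rangle^2/2}=e^{\|u\|^2/2},$$

so $X$ is standard Gaussian. As $\mathbb E[X\mid\epsilon]=\sqrt{2/\pi}\sum\epsilon_im_i$, Jensen's inequality finishes the proof. □

The last lemma adapts Littlestone's prediction rule [12] and the counting argument of [1].

**Lemma 2.6.** *Let $Y$ be bounded and $\rho>0$. To every $z\in Y$ and every sequence $g_1,g_2,\dots$ of at most $k$ unit vectors, one can assign a code from a fixed set of size $(2k+1)^{\operatorname{fat}_\rho(Y)}$ with the following property. For each $i$, the code and $g_1,\dots,g_i$ determine a number within $2\rho$ of $\langle g_i,z\rangle$.*

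*Proof.* For nonempty $Y'\subset Y$ and a unit vector $g$, let $a$ be the supremum of those $t$ for which $Y'\cap\{\langle g,\cdot\rangle\ge t\}$ has the same dimension $\operatorname{fat}_\rho$ as $Y'$. Put $s=s(Y',g)=a-\rho$. The part of $Y'$ where $\langle g,\cdot\rangle>s+2\rho$ has smaller dimension than $Y'$. So does the part where $\langle g,\cdot\rangle<s-2\rho$. Otherwise we could join a deepest tree in that part to a deepest tree in $Y'\cap\{\langle g,\cdot\rangle\ge s\}$ and exceed the dimension of $Y'$.

Start with $Y'=Y$ and treat $i=1,2,\dots$ in turn. As long as $|\langle g_i,z\rangle-s(Y',g_i)|>2\rho$, record $i$ and the sign of the error, and replace $Y'$ by the part containing $z$. At most $\operatorname{fat}_\rho(Y)$ pairs are recorded in total. The code is their list, padded with blanks. Together with $g_1,\dots,g_i$, it determines the last value of $s(Y',g_i)$. □

## 3. Main results

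Condition 1 is in force throughout this section. The other two concern the algorithm.

**Condition 1.** The set $C$ is closed and convex, with diameter $0<D<\infty$.

**Condition 2.** The mapping $A$ is pseudomonotone and $\omega$-continuous on $C$.

**Condition 3.** Problem (1.1) has a solution.

**Definition 3.1.** Let $K\subset C$ be nonempty and convex. Label the leaves of a binary tree by points of $K$, and each internal node by $z_v=(z_{v^-}+z_{v^+})/2$. We call this a *$\delta$-cut tree* in $K$ if every internal node carries a unit vector $g_v$ with

$$\langle g_v,z_{v^+}-z_\ell\rangle\ge\delta\quad\text{for every leaf }\ell\text{ below }v^-.\tag{3.1}$$

Walk down from the root by fair coin tosses, and let $\tau$ be the number of steps needed to reach a leaf. We denote by $h_\delta(K)$ the supremum of $\mathbb E\tau$ over all $\delta$-cut trees in $K$.

The labels $Z_0,\dots,Z_\tau$ met by the walk form a martingale. Its increments $\Delta_i=Z_i-Z_{i-1}$ have norm at least $\delta/2$, and we put $\Delta_i=0$ for $i>\tau$. Also, a $\delta$-shattered tree is a $\delta$-cut tree. Hence

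$$\operatorname{fat}_\delta(K)\le h_\delta(K)\le4D^2/\delta^2.\tag{3.2}$$

**Algorithm 1.** Fix $\delta>0$ and put $K_1=C$. For $n=1,2,\dots$ proceed as follows.

*Choose* a $\delta$-cut tree in $K_n$ with $\mathbb E\tau\ge h_\delta(K_n)-1$, and let $x_n$ be the label of its root.

*Compute* a minimizer $y_n$ of $\langle Ax_n,\cdot\rangle$ over $\{y\in C:\|y-x_n\|\le2\delta\}$, and a multiplier $\mu_n\ge0$ such that

$$\mu_n(x_n-y_n)\in Ax_n+N_C(y_n),\qquad\mu_n=0\ \text{ if }\ \|x_n-y_n\|<2\delta.$$

Put $w_n=\mu_n(x_n-y_n)-Ax_n+Ay_n$. If $w_n=0$, return $\hat y=\bar y=y_n$.

*Update*, with $g_n=w_n/\|w_n\|$,

$$K_{n+1}=\{z\in K_n:\langle g_n,x_n-z\rangle\ge\delta\}.$$

*Stop* if $K_{n+1}=\emptyset$. In that case choose $\theta_1,\dots,\theta_n\ge0$ with sum $1$ and

$$\sum_t\theta_t\langle g_t,x_t-z\rangle\le\delta\quad\forall z\in C.\tag{3.3}$$

Put $\Theta=\sum_t\theta_t/\|w_t\|$ and $\lambda_t=\theta_t/(\Theta\|w_t\|)$. Return $\bar y=\sum_t\lambda_ty_t$, and as $\hat y$ a point $y_t$ with the smallest $\|w_t\|$.

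**Remark 3.2.** The point $y_n$ exists by weak compactness, and $\mu_n$ exists because $x_n\in C$ is interior to the ball. If $\mu_n>0$, then $y_n=P_C(x_n-\mu_n^{-1}Ax_n)$, which is the first step of (1.2) with a self-adaptive step size. The weights in (3.3) are obtained by separating the convex set $\{(\langle g_t,x_t-z\rangle)_{t\le n}:z\in C\}$ from $[\delta,\infty)^n$. They give an accuracy certificate in the sense of [16]. The algorithm never uses $\omega$.

**Lemma 3.3.** *Algorithm 1 stops after at most $h_\delta(C)+1$ iterations.*

*Proof.* Suppose $K_{n+1}\ne\emptyset$. Form a tree whose root carries $g_n$. Its plus subtree is the tree chosen at iteration $n$, and its minus subtree is any $\delta$-cut tree in $K_{n+1}$. By the definition of $K_{n+1}$, this is a $\delta$-cut tree in $K_n$. Therefore

$$h_\delta(K_n)\ge1+\tfrac12(h_\delta(K_n)-1)+\tfrac12h_\delta(K_{n+1}),$$

that is, $0\le h_\delta(K_{n+1})\le h_\delta(K_n)-1$. □

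**Theorem 3.4.** *Under Conditions 1–3, $\operatorname{res}(\hat y)\le4\omega(2\delta)$. If $A$ is monotone and $\omega$-continuous on $C$, then $\operatorname{gap}(\bar y)\le4\delta\omega(2\delta)$. In particular, if $N\ge2$ and $h_\delta(C)\le N/4$, then*

$$R_N(C,\omega)\le4\omega(2\delta),\qquad G_N(C,\omega)\le4\delta\omega(2\delta).$$

*Proof.* We have $w_t\in Ay_t+N_C(y_t)$. Thus $\operatorname{res}(y_t)\le\|w_t\|$ and

$$\langle w_t,y_t-z\rangle\ge\langle Ay_t,y_t-z\rangle\quad\forall z\in C.$$

This settles the case $w_n=0$. Otherwise, since $\|Ax_t-Ay_t\|\le\omega(2\delta)$,

$$\langle w_t,x_t-y_t\rangle\ge2\delta\|\mu_t(x_t-y_t)\|-2\delta\omega(2\delta)\ge2\delta\|w_t\|-4\delta\omega(2\delta).$$

Multiply by $\lambda_t$, sum, and subtract the result from (3.3) divided by $\Theta$. This gives

$$\sum_t\lambda_t\langle Ay_t,y_t-z\rangle\le\sum_t\lambda_t\langle w_t,y_t-z\rangle\le4\delta\omega(2\delta)-\delta/\Theta\quad\forall z\in C.$$

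For $z\in VI(C,A)$, the left side is nonnegative by pseudomonotonicity. Hence $\min_t\|w_t\|\le1/\Theta\le4\omega(2\delta)$. For monotone $A$, the left side is at least $\langle Az,\bar y-z\rangle$, which bounds the gap.

Finally, each iteration uses two evaluations, and $\lfloor N/4\rfloor+1\le\lfloor N/2\rfloor$ for $N\ge2$. □

The main task is now to reverse the first inequality in (3.2). The following lemma suffices when $q(C)\ge1$. Its right side has analogues in proper online learning [5] and for the convex Szlenk index [7].

**Lemma 3.5.** *With $k=\lceil8D^2/\delta^2\rceil$,*

$$h_\delta(C)\le\frac{32\log_2(2k+1)}{\delta}\int_{\delta/8}^\infty\operatorname{fat}_\rho(C)\,d\rho.$$

*Proof.* Truncating a $\delta$-cut tree at depth $k$ preserves (3.1). It keeps at least half of $\mathbb E\tau$, because (3.2) and Markov's inequality give

$$\mathbb E(\tau-k)_+\le\mathbb P(\tau>k)\,4D^2/\delta^2\le\mathbb E\tau/2.$$

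So consider a tree of depth at most $k$.

For a leaf $\ell$ and an ancestor $v$, put $X_v(\ell)=\langle g_v,z_\ell-z_{v^+}\rangle+\delta$. This is nonpositive below $v^-$ and has conditional mean $\delta$ below $v^+$. Let $n_\rho(\ell)$ count the ancestors with $X_v(\ell)>4\rho$. Summing over the nodes visited by the walk, we get

$$\frac\delta4\,\mathbb E\tau\le\mathbb E\sum_v(X_v-\delta/2)_+=4\int_{\delta/8}^\infty\mathbb En_\rho\,d\rho.\tag{3.4}$$

Give each leaf the code of Lemma 2.6, with $Y=C$, for its label and the vectors along its path. If $X_v(\ell)>4\rho$, then no leaf below $v^-$ has the same code as $\ell$.

Fix a code, and alter the walk so that it goes to $v^+$ whenever no leaf below $v^-$ has this code. The probability of each leaf $\ell$ with this code is multiplied by at least $2^{n_\rho(\ell)}$. Summing over codes gives $\mathbb E2^{n_\rho}\le(2k+1)^{\operatorname{fat}_\rho(C)}$. By Jensen's inequality, $\mathbb En_\rho\le\operatorname{fat}_\rho(C)\log_2(2k+1)$. Insert this in (3.4). □

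For small $\delta$, this bound is never better than order $1/\delta$. Smaller sets require a determinant estimate.

**Lemma 3.6.** *For every $\delta$-cut tree, the operator $V=\sum_i\Delta_i\otimes\Delta_i$ satisfies*

$$\mathbb E\tau\le600\,\mathbb E\log\det(I+V/\delta^2).$$

*Proof.* Work in the span of the labels and the vectors $g_v$. Put $U_i=\delta^2I+\sum_{j>i}\Delta_j\otimes\Delta_j$. If step $i$ starts at $v$, the Cauchy–Schwarz inequality gives

$$\frac{\det U_{i-1}}{\det U_i}=1+\langle U_i^{-1}\Delta_i,\Delta_i\rangle\ge1+\frac{\langle g_v,\Delta_i\rangle^2}{\langle U_ig_v,g_v\rangle}.\tag{3.5}$$

Condition on this step going to $v^-$. By (3.1), the process $\langle g_v,z_{v^+}-Z_j\rangle$, $j\ge i$, is a positive martingale. Its initial value $b$ satisfies $b\ge\delta$ and $|\langle g_v,\Delta_i\rangle|=b/2$.

By Lemma 2.3, with conditional probability at least $1/2$ we have $\langle U_ig_v,g_v\rangle\le\delta^2+36b^2\le37b^2$. On that event the logarithm of (3.5) is at least $\log(1+1/148)\ge1/149$. Thus, given that $v$ is visited, this logarithm has mean at least $1/596$. The logarithms add up to $\log\det(I+V/\delta^2)$. □

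**Theorem 3.7.** *Let $q,S>0$ and assume $\operatorname{fat}_\rho(C)\le(S/\rho)^q$ for all $\rho>0$. Then*

$$h_\delta(C)\le c_q(S/\delta)^q\log^3(e+S/\delta)\quad\forall\,0<\delta\le S.$$

*Proof.* We have $\operatorname{fat}_\rho(C)\ge1$ for $\rho<D/2$, so $D\le2S$. Also $\operatorname{fat}_\rho(C)=0$ for $\rho>S$. The case $q\ge1$ therefore follows from Lemma 3.5.

Let $q<1$ and $\Lambda=\log(e+S/\delta)$. Fix a $\delta$-cut tree in $C$ with more than one node. Let $L$ be the convex hull of its labels, $K=L-L$ and $E=\operatorname{span}K$. For a subspace $F\subset E$ put $w(F)=\mathbb E\sigma_K(P_F\xi)$. This quantity is subadditive under orthogonal sums.

**Claim 1.** For every subspace $F\subset E$, with $F'=E\ominus F$,

$$\mathbb E\tau\le c\Lambda\big(\dim F+w(F')/\delta\big).$$

By Fischer's inequality, $\det(I+V/\delta^2)$ is at most the product of the determinants of its compressions to $F$ and $F'$. Since $\mathbb E\operatorname{tr}V\le D^2$, Jensen's inequality bounds the expected logarithm of the first factor by $\dim F\cdot\log(1+D^2/\delta^2)$.

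For the second factor we use the usual rank-one identities (cf. [11]). Write $P_{F'}\Delta_i=\epsilon_id_i$, where $\epsilon_i$ is the $i$-th toss and $d_i$ depends only on earlier tosses. On $F'$ put

$$W_i=\delta^2I+\sum_{j\le i}d_j\otimes d_j,\qquad m_i=W_i^{-1}d_i,\qquad t_i=\langle W_{i-1}^{-1}d_i,d_i\rangle\le D^2/\delta^2.$$

Then

$$\langle m_i,d_i\rangle=\frac{t_i}{1+t_i},\qquad W_{i-1}^{-1}-W_i^{-1}=(1+t_i)\,m_i\otimes m_i.$$

In particular $\sum m_i\otimes m_i\preceq\delta^{-2}I$. Since $\log(1+t)\le\frac t{1+t}(1+\log(1+t))$, the logarithm of the second factor is

$$\sum_i\log(1+t_i)\le c\Lambda\sum_i\langle m_i,d_i\rangle.$$

As $Z_\tau-Z_0\in K$, orthogonality of increments and Lemma 2.5 give

$$\mathbb E\sum_i\langle m_i,d_i\rangle=\mathbb E\Big\langle\sum_i\epsilon_im_i,Z_\tau-Z_0\Big\rangle\le\sqrt{\pi/2}\;w(F')/\delta.$$

Lemma 3.6 now yields the claim.

**Claim 2.** Every subspace $E'\subset E$ of dimension $m\ge4$ contains a subspace $E''$ of dimension $k=\lceil m/2\rceil$ with

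$$w(E'\ominus E'')\le c_qS\,m^{1-1/q}(\log m)^{1+1/q}.$$

We follow the halving scheme of Milman and Pisier [14], with shattering in place of volume. Apply Lemma 2.4 to $K'=P_{E'}K$. Let $\alpha_1\le\dots\le\alpha_m$ be the eigenvalues of $T$, with orthonormal eigenvectors $u_i$, and let $E''=\operatorname{span}(u_1,\dots,u_k)$.

The covariance of $\alpha_kP_{E'\ominus E''}\xi$ is at most $T^2$. So $T\xi$ is distributed as this vector plus an independent centered Gaussian, and Jensen's inequality gives

$$w(E'\ominus E'')\le\alpha_k^{-1}\,\mathbb E\sigma_{K'}(T\xi)\le c\,\alpha_k^{-1}m\log m.\tag{3.6}$$

By Lemma 2.5 and Markov's inequality, at least $2^{k-1}$ sign vectors satisfy $\|\sum_{i\le k}\epsilon_iu_i\|_{TK'}\le3$. For each of them there are $z,z'\in C$ with

$$\langle u_i,z-z'\rangle=\frac{\epsilon_i}{3\alpha_i}\quad\forall i\le k.$$

Code $z$ and $z'$ by Lemma 2.6, using $u_1,\dots,u_k$ and $\rho=1/(13\alpha_k)$. The pair of codes determines each $\langle u_i,z-z'\rangle$ within $4\rho<1/(3\alpha_k)$, so it determines the sign vector. Hence

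$$2^{k-1}\le(2k+1)^{2(13\alpha_kS)^q}.$$

It follows that $\alpha_k^{-1}\le c_qS(\log m/m)^{1/q}$, and (3.6) proves the claim.

**Claim 3.** $\mathbb E\tau\le c_q(S/\delta)^q\Lambda^3$.

Put $n=\lceil3(S/\delta)^q\Lambda\rceil$, so that $\log n\le c\Lambda$. Starting from $E$, apply Claim 2 repeatedly until the remaining subspace $F$ has dimension at most $n$. The dimensions to which it is applied exceed $n$ and decrease by a factor of at least $5/3$ each time. Since $q<1$, summation gives

$$w(E\ominus F)\le c_qS\,n^{1-1/q}(\log n)^{1+1/q}\le c_q\,\delta n\Lambda.$$

Claim 1 gives $\mathbb E\tau\le c_qn\Lambda^2$, as required. □

We turn to lower bounds. The classical adversary [17] answers with a maximum of affine functions. The next lemma replaces its subdifferential by a Lipschitz monotone mapping that still hides all later pieces.

**Lemma 3.8.** *Let $e_1,\dots,e_{N+1}$ be orthonormal. Let $o,x_1,\dots,x_N\in H$ and $x_{N+1},z^*\in C$ satisfy, for all $t$,*

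$$\langle e_t,o-z^*\rangle\ge\delta/2,\qquad\langle e_t,x_t-o\rangle\ge0,\qquad\langle e_t,x_t-o\rangle\ge\langle e_s,x_t-o\rangle\quad\forall s>t.$$

*Then there is $A\in\mathcal M_\omega$ with $\operatorname{gap}(x_{N+1})\ge\delta\omega(\delta)/32$. For $t\le N$, the value $Ax_t$ is a fixed function of $\omega,\delta,o,x_t,e_1,\dots,e_t$.*

*Proof.* Put $b_t=e_t$ for $t\le N$. Put $b_{N+1}=\kappa e_{N+1}$, with $\kappa\in(0,1/2]$ chosen so that $\langle b_{N+1},o-z^*\rangle=\delta/4$. With $r=\delta/4$ and $S_0=0$, define the following functions of $x$:

$$a_t=\langle b_t,x-o\rangle,\quad M_t=\max_{s\le t}a_s,\quad S_t=\Big(1-\frac{M_{N+1}-M_t}r\Big)_+,\quad p_t=S_t-S_{t-1}.$$

Then $p$ is a probability vector. Set $Bx=\sum_tp_tb_t$.

We have $a_t-rS_t\le M_{N+1}-r$. Equality holds if $p_t>0$, since then $S_t>0$ and $a_t=M_t$. Denoting values at $x'$ by primes, we get $\sum(p_t-p_t')(a_t-rS_t)\ge0$. Adding the same inequality with $x$ and $x'$ exchanged, and using $S_{N+1}=S'_{N+1}=1$,

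$$\langle Bx-Bx',x-x'\rangle\ge r\sum_t(p_t-p'_t)(S_t-S'_t)=\frac r2\sum_t(p_t-p_t')^2\ge\frac r2\|Bx-Bx'\|^2.$$

So $B$ is monotone, $8/\delta$-Lipschitz and bounded by $1$. By (2.1), $A=\omega(\delta)B/8$ belongs to $\mathcal M_\omega$.

At $x_t$ we have $M_{N+1}=M_t$, so $Ax_t$ involves only $e_1,\dots,e_t$. At $z^*$ we have $M_N\le-\delta/2$ and $M_{N+1}=-\delta/4$. Hence $Bz^*=b_{N+1}$ and $\langle Bz^*,x_{N+1}-z^*\rangle\ge\delta/4$. □

The vectors of a shattered tree need not be orthogonal to each other or to the queries. We show that they can be made so at a logarithmic cost in depth.

**Theorem 3.9.** *If $0<\delta\le D/2$ and $\operatorname{fat}_\delta(C)\ge15(N+1)\log_2(D/\delta)$, then $G_N(C,\omega)\ge\delta\omega(\delta)/32$.*

*Proof.* Fix a method and a $\delta$-shattered tree of depth $n=\operatorname{fat}_\delta(C)$. Put $o=x_1$.

We maintain a set $Y$ of leaf points, initially all $2^n$ of them, and a subspace $F$, initially $\{0\}$. The subspace has an orthonormal basis of at most $2(N+1)$ vectors, along each of which $Y$ has width at most $\delta/(2N+2)$. Consequently,

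$$\|P_F(z-z')\|\le\delta\quad\forall z,z'\in Y.\tag{3.7}$$

By the pigeonhole principle, we can add one basis vector while dividing $|Y|$ by at most $1+(2N+2)D/\delta$.

In round $t=1,\dots,N+1$, first enlarge $F$ in this way so that it contains $x_t-o$. If $|Y|>2$, some node $v$ has at least $|Y|/(2n)$ points of $Y$ below each child. Otherwise, following the heavier child from the root would lead to a single leaf holding more than $|Y|/2$ points.

Call these two sets of points $Y^\pm$. By (3.7), $\langle P_{F^\perp}g_v,z^+-z^-\rangle\ge\delta$ for all $z^\pm\in Y^\pm$. The same inequality holds for the unit vector $e$ in the direction of $P_{F^\perp}g_v$. Therefore

$$\langle e,o-z\rangle\ge\delta/2\quad\forall z\in Y^-\qquad\text{or}\qquad\langle-e,o-z\rangle\ge\delta/2\quad\forall z\in Y^+.$$

Accordingly, put $e_t=e$ and $Y=Y^-$, or $e_t=-e$ and $Y=Y^+$. Add $e_t$ to the basis of $F$, thinning $Y$ again. If $t\le N$, answer the query with the value in Lemma 3.8.

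Put $r=D/\delta\ge2$. By (2.2), $N+1\le n\le r^2$. A round therefore divides $|Y|$ by at most $2r^2(1+2r^3)^2\le r^{13}$. Thus $|Y|\ge2^nr^{-13(N+1)}\ge4$ throughout, and all rounds can be completed.

The vectors $e_t$ are orthonormal, and $e_s\perp x_t-o$ for $s\ge t$. Lemma 3.8 applies with any $z^*$ in the final set $Y$, and the resulting mapping agrees with all the answers given. □

**Theorem 3.10.** *If $\operatorname{fat}_\delta(C)\ge N+1$, then*

$$R_N(C,\omega)\ge\frac1{12}\,\omega\Big(\frac{\delta}{2\log(4N+4)}\Big).$$

*Proof.* Put $m=N+1$ and $r=\delta/(2\log4m)$. Fix a method and walk down a $\delta$-shattered tree. Given $x_t$ at the node $v$, choose a sign $\epsilon$ with $\epsilon(\langle g_v,x_t\rangle-s_v)\le0$. Move to $v^\epsilon$ and put

$$C_t=\{z\in C_{t-1}:\epsilon(\langle g_v,z\rangle-s_v)\ge\delta\},\qquad C_0=C.$$

These sets are nonempty, closed, convex and nested. The functions $d_t=\operatorname{dist}(\cdot,C_t)$ satisfy $d_t(x_t)\ge\delta$. Define

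$$f_t=\frac{\cosh(d_t/r)}{\cosh(\delta/r)},\qquad S_t=\min\Big\{1,\sum_{s\le t}f_s\Big\},\qquad p_t=S_t-S_{t-1},$$

$$V_tx=r\nabla\log f_t(x)=\tanh\Big(\frac{d_t(x)}r\Big)\frac{x-P_{C_t}x}{d_t(x)},\qquad Bx=\sum_{t=1}^mp_t(x)V_tx,$$

where $S_0=0$ and $V_t=0$ on $C_t$. Let $A=\omega(r)B/3$.

Since $f_t(x_t)\ge1$, the value $Ax_t$ depends only on $C_1,\dots,C_t$, so it can be given as the answer in round $t$. Also $A=0$ on $C_m$, so $VI(C,A)\neq\emptyset$.

**Claim 1.** $A$ is $\omega$-continuous.

Each $V_t$ is bounded by $1$. It is $1/r$-Lipschitz, being the nonexpansive map $I-P_{C_t}$ followed by a $1/r$-Lipschitz radial map.

Along a unit-speed segment we have $|f_t'|\le f_t/r$, and all $S_t$ are differentiable almost everywhere. At such a point, let $k$ be the first index with $S_k=1$, or $k=m+1$ if there is none. Then $p_t'=f_t'$ for $t<k$, and $S_t'=0$ for $t\ge k$. Hence $\sum|p_t'|\le2/r$.

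So $B$ is $3/r$-Lipschitz and bounded by $1$, and (2.1) applies.

**Claim 2.** $A$ is pseudomonotone on $H$.

The vectors $u(x)=(p_t(x)/f_t(x))_t$ have the form $(1,\dots,1,\theta,0,\dots,0)$ with $0\le\theta\le1$. Any two are therefore comparable coordinatewise. The functions $F_u=\sum u_tf_t$ are convex, and $Bx=r\nabla F_u(x)$ for $u=u(x)$. Moreover $F_{u(x)}(x)\le1$, with equality if $u(x)\ne(1,\dots,1)$.

Let $\langle Bx,y-x\rangle\ge0$, and put $u=u(x)$ and $v=u(y)$. Convexity gives $F_u(y)\ge F_u(x)$. There are three cases.

- If $v\ge u$ and $v\ne u$, then $F_v(y)>F_u(y)\ge F_u(x)=1$, which is impossible.
- If $v=u$, then $F_v(y)\ge F_v(x)$.
- If $v\le u$ and $v\ne u$, then $F_v(y)=1\ge F_u(x)\ge F_v(x)$.

Thus $\langle By,y-x\rangle\ge r(F_v(y)-F_v(x))\ge0$.

**Claim 3.** At the output $x=x_m$ we have $\operatorname{res}(x)\ge\omega(r)/12$.

As $C_t\subset C$, every vector of $N_C(x)$ has nonnegative inner product with every $V_tx$. Hence $\operatorname{res}(x)=\|Ax\|$. For $s\le t$, nestedness gives

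$$\langle x-P_{C_s}x,\,x-P_{C_t}x\rangle\ge d_s(x)^2.\tag{3.8}$$

The weights $p_t(x)$ sum to $1$. Indices with $d_t\le\delta/2$ carry total weight at most $2me^{-\delta/(2r)}=1/2$. Let $\pi_1$ be the weight of the indices with $\delta/2<d_t\le\delta$. By (3.8), their unit directions have pairwise inner products at least $1/2$. At most one index with $d_t>\delta$ has positive weight, and we call this weight $\pi_2$.

All cross terms are nonnegative by (3.8), and $\tanh(\delta/(2r))\ge15/17$. Therefore

$$\|Bx\|^2\ge\Big(\frac{15}{17}\Big)^2\Big(\frac{\pi_1^2}2+\pi_2^2\Big)\ge\Big(\frac{15}{17}\Big)^2\frac{(\pi_1+\pi_2)^2}3\ge\frac1{16}.\qquad\square$$

We can now answer the Question. For a sequence $(a_N)$ put $\operatorname{ord}a_N=\sup\{\beta:a_N=O(N^{-\beta})\}$.

**Theorem 3.11.** *Assume Condition 1, and suppose that $a\delta^{-q}\le\operatorname{fat}_\delta(C)\le b\delta^{-q}$ for some $a,b,q>0$ and all small $\delta$. Then there is $k>0$ such that, for all large $N$ and every modulus $\omega$, both ratios*

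$$\frac{R_N(C,\omega)}{\omega(N^{-1/q})}\qquad\text{and}\qquad\frac{G_N(C,\omega)}{N^{-1/q}\,\omega(N^{-1/q})}$$

*lie between $(\log N)^{-k}$ and $(\log N)^k$.*

*Proof.* The hypothesis of Theorem 3.7 holds for some $S$. So Theorem 3.4 applies with $\delta$ a large multiple of $(\log^3N/N)^{1/q}$. Theorem 3.9 applies with $\delta$ a small multiple of $(N\log N)^{-1/q}$, and Theorem 3.10 with $\delta$ a small multiple of $N^{-1/q}$. Now use $\omega(\lambda t)\le\lambda\omega(t)$ for $\lambda\ge1$. □

**Theorem 3.12.** *Assume Condition 1. Let $q=q(C)$ and $\omega(t)=Lt^\nu$, where $L>0$ and $0<\nu\le1$. Then*

$$\operatorname{ord}R_N(C,\omega)=\frac\nu q,\qquad\operatorname{ord}G_N(C,\omega)=\frac{1+\nu}q,$$

*both being infinite if $q=0$. Algorithm 1 attains both orders, with $\delta$ depending only on $C$ and $N$.*

*Proof.* For $N\ge2$, take a $\delta$ with $h_\delta(C)\le N/4$ that is within a factor $2$ of the infimum of such numbers. This infimum is positive by (3.2), since a segment contains shattered trees of every depth.

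For each $q'>q$, the hypothesis of Theorem 3.7 holds with exponent $q'$ and some $S$. Hence $\delta=O((\log^3N/N)^{1/q'})$. By Theorem 3.4, Algorithm 1 achieves at least the stated orders.

Conversely, let $0<q'<q''<q$. There are arbitrarily small $\delta$ with $\operatorname{fat}_\delta(C)\ge\delta^{-q''}$. For these, once $\delta$ is small enough, $N=\lceil\delta^{-q'}\rceil$ satisfies the hypotheses of Theorems 3.9 and 3.10. So for infinitely many $N$,

$$G_N(C,\omega)\ge cLN^{-(1+\nu)/q'},\qquad R_N(C,\omega)\ge cLN^{-\nu/q'}/\log N.$$

Let $q'\to q$. □

**Remark 3.13.** (1) No weak continuity of $A$ and no weak lower semicontinuity of $\|A\cdot\|$ is used. Unlike in [23], the conclusions concern the residual and the gap, not convergence of the iterates in norm.

(2) The upper bounds evaluate $A$ only on $C$. The lower bounds allow evaluations anywhere in $H$.

## 4. Illustrations

In the first two examples Lemma 3.6 applies directly, and no logarithm is lost. Let $S_j^2$ be the sum of the squared increments of the $j$-th coordinate of $Z_i/\delta$. By Hadamard's inequality,

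$$\mathbb E\tau\le600\sum_j\mathbb E\log(1+S_j^2).\tag{4.1}$$

**Example 4.1.** Let $1\le p\le2$ and $N\ge2$. Let $C=\{x:\|x\|_p\le R\}$ in $H=\ell_2$, or in Euclidean $\mathbb R^d$ with $d>N$. Then for every modulus,

$$G_N(C,\omega)\asymp RN^{-1/p}\,\omega(RN^{-1/p}),\tag{4.2}$$

with absolute constants.

For the upper bound, let $X$ be the $j$-th coordinate of $Z_\tau/\delta$. Split it as $X'=X1_{\{|X|\le1\}}$ and $X''=X-X'$. Let $S'$ and $S''$ be the square functions of the martingales ending at $X'$ and $X''$. Then

$$\log(1+S_j^2)\le2S'^2+\log(1+2S''^2).$$

Orthogonality and Lemma 2.3 give

$$\mathbb E\log(1+S_j^2)\le2\,\mathbb EX'^2+\mathbb E|X''|\int_0^\infty\frac{12\,du}{1+2u^2}\le14\,\mathbb E|X|^p.$$

By (4.1), $h_\delta(C)\le8400(R/\delta)^p$, and Theorem 3.4 applies.

For the lower bound, use Lemma 3.8 with $o=0$. Among the first $N+1$ coordinates, take an unused one where $x_t$ is largest in absolute value. Let $e_t$ be that coordinate vector, signed so that $\langle e_t,x_t\rangle\ge0$. The hypotheses hold with $\delta=2R(N+1)^{-1/p}$ and $z^*=-\frac\delta2\sum_te_t$.

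For $p=1$ and $\omega(t)=Lt$, (4.2) reads $G_N\asymp LR^2/N^2$. This removes the logarithmic factor left open in [13].

**Example 4.2.** Let $0<q<2$ and $C=\{x\in\ell_2:|x_j|\le j^{-1/q}\ \forall j\}$. The coordinate vectors show that $\operatorname{fat}_\delta(C)\ge\lfloor\delta^{-q}\rfloor$. By (4.1) and Jensen's inequality,

$$h_\delta(C)\le600\sum_j\log(1+j^{-2/q}\delta^{-2})\le c_q\delta^{-q}.$$

So $q(C)=q$. The adversary of Example 4.1 works here too, and $G_N(C,\omega)\asymp N^{-1/q}\omega(N^{-1/q})$ with constants depending only on $q$. Together with the unit ball, these sets realize every index in $(0,2]$.

**Example 4.3.** Let $H=L^2([0,1])$, and let $C$ consist of the nondecreasing functions with values in $[0,1]$. We show that $q(C)=2/3$.

The step functions equal to $(i-1)/n$ or $i/n$ on the $i$-th of $n$ equal intervals give $\operatorname{fat}_\delta(C)\ge n$ for $\delta=n^{-3/2}/2$.

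Conversely, take a $\delta$-shattered tree of depth $n$. By [24, Theorem 2.7.5], $C$ is covered by at most $2^{n/2}$ sets of diameter at most $c/n$. One of them, $Y$, contains at least $2^{n/2}$ leaf points. Apply Lemma 2.6 to $Y$ with $\rho=\delta/3$ and the vectors along each path. Distinct leaves receive distinct codes. With (2.2) this gives

$$n\le c(n\delta)^{-2}\log(2n+1),$$

which proves the assertion.

For Lipschitz mappings over this set, the optimal orders are therefore $3$ for the monotone gap and $3/2$ for the pseudomonotone residual. The classical extragradient bounds give $1$ and $1/2$.

## 5. Conclusions

For every bounded closed convex set in a real Hilbert space, the index (1.3) determines the optimal deterministic rate exponents for Hölder continuous variational inequalities. This holds for the residual in the pseudomonotone case and for the gap in the monotone case. Algorithm 1 attains both exponents without knowing the modulus of continuity.

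We have not proved matching bounds at every individual $N$ for general sets whose fat-shattering dimension is not comparable to a power. Randomized methods and the arithmetic cost of the centers in Algorithm 1 are also not treated.

## References

[1] S. Ben-David, D. Pál and S. Shalev-Shwartz, *Agnostic online learning*, in: Proc. COLT, 2009.

[2] D. L. Burkholder, *Distribution function inequalities for martingales*, Ann. Probab. **1** (1973), 19–42.

[3] Y. Censor, A. Gibali and S. Reich, *The subgradient extragradient method for solving variational inequalities in Hilbert space*, J. Optim. Theory Appl. **148** (2011), 318–335.

[4] C. D. Dang and G. Lan, *On the convergence properties of non-Euclidean extragradient methods for variational inequalities with generalized monotone operators*, Comput. Optim. Appl. **60** (2015), 277–310.

[5] C. Daskalakis and N. Golowich, *Fast rates for nonparametric online learning: from realizability to learning in games*, in: Proc. STOC, 2022.

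[6] T. Figiel and N. Tomczak-Jaegermann, *Projections onto Hilbertian subspaces of Banach spaces*, Israel J. Math. **33** (1979), 155–171.

[7] G. Godefroy, N. J. Kalton and G. Lancien, *Szlenk indices and uniform homeomorphisms*, Trans. Amer. Math. Soc. **353** (2001), 3895–3918.

[8] C. Guzmán, *Open problem: The oracle complexity of smooth convex optimization in nonstandard settings*, in: Proc. COLT, 2015.

[9] B. Hajek, *Mean stochastic comparison of diffusions*, Z. Wahrsch. Verw. Gebiete **68** (1985), 315–329.

[10] G. M. Korpelevich, *The extragradient method for finding saddle points and other problems*, Ekonomika i Mat. Metody **12** (1976), 747–756.

[11] T. L. Lai and C. Z. Wei, *Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems*, Ann. Statist. **10** (1982), 154–166.

[12] N. Littlestone, *Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm*, Mach. Learn. **2** (1988), 285–318.

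[13] T. Loginov, A. Gasnikov, Y. Dorn, A. Shestakov, N. Tupitsa, O. Osmanov and D. Dvinskikh, *The complexity of convex optimization with mismatched geometry*, arXiv:2609.32910.

[14] V. D. Milman and G. Pisier, *Gaussian processes and mixed volumes*, Ann. Probab. **15** (1987), 292–304.

[15] A. Nemirovski, *Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems*, SIAM J. Optim. **15** (2004), 229–251.

[16] A. Nemirovski, S. Onn and U. G. Rothblum, *Accuracy certificates for computational problems with convex structure*, Math. Oper. Res. **35** (2010), 52–78.

[17] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[18] Y. Ouyang and Y. Xu, *Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems*, Math. Program. **185** (2021), 1–35.

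[19] G. Pisier, *The Volume of Convex Bodies and Banach Space Geometry*, Cambridge University Press, Cambridge, 1989.

[20] A. Rakhlin, K. Sridharan and A. Tewari, *Sequential complexities and uniform martingale laws of large numbers*, Probab. Theory Related Fields **161** (2015), 111–153.

[21] N. Srebro and K. Sridharan, *On convex optimization, fat shattering and learning*, technical note, 2012.

[22] F. Stonyakin, A. Gasnikov, P. Dvurechensky, M. Alkousa and A. Titov, *Generalized Mirror Prox for monotone variational inequalities: universality and inexact oracle*, arXiv:1806.05140.

[23] D. V. Thong, Q. L. Dong, X. H. Li, H. V. Thang, P. V. Nghia and N. T. C. Van, *Two extragradient methods for solving variational inequalities in real Hilbert spaces*, Linear Nonlinear Anal. **7** (2021), 387–411.

[24] A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*, Springer, New York, 1996.
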